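# A TWO POINT PROOF OF THE NORM REDUCING PROPERTY OF ISOTONIZED CAUCHY MEAN VALUE FUNCTIONS

Claude

*Autonomous unpublished manuscript*

> Robertson and Wright (1974) showed that isotonizing a Cauchy mean value function on a finite partially ordered set does not increase its maximum distance from any isotone function. We prove their theorem in its full generality by one subtraction, after observing that the isotonized value at a point is at least the original value at some point above it and at most the original value at some point below it. This pair of bounds is also necessary for norm reduction. The argument carries over to block estimators, and it shortens the proof of a law of the iterated logarithm for ordered Bernoulli parameters with equal sample sizes.

*AMS subject classifications.* Primary 62G05; Secondary 60F15.

*Key words and phrases.* Cauchy mean value property, isotonic regression, max-min formula, maximum error.

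Let $\ll$ partially order a nonempty finite set $S$. A real function $\theta$ on $S$ is *isotone* if $s\ll u$ implies $\theta(s)\le\theta(u)$. A subset of $S$ is an *upper layer* if it contains, with each of its points $s$, every $u$ such that $s\ll u$. The letters $L$ and $L'$ always stand for upper layers, the empty one included. Let $M$ assign a real number to each nonempty subset of $S$. We assume the *Cauchy mean value property*: for disjoint nonempty $A$ and $B$, the number $M(A\cup B)$ lies in the closed interval with endpoints $M(A)$ and $M(B)$. Put

$$\alpha(s)=M(\{s\}),\qquad \hat\alpha(s)=\max_{L\ni s}\ \min_{L'\not\ni s} M(L-L').$$

The following is Theorem 1 of Robertson and Wright (1974).

**THEOREM 1.** *If $\theta$ is isotone, then*

$$\max_{s\in S}|\hat\alpha(s)-\theta(s)|\le\max_{s\in S}|\alpha(s)-\theta(s)|.$$

**PROOF.** Fix $s$, and let $U=\{u: s\ll u\}$ and $D=\{t: t\ll s\}$. In the definition of $\hat\alpha(s)$, the set $U$ competes in the maximum and $S-D$ competes in each minimum. Hence, for some $L'\not\ni s$ and some $L\ni s$,

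$$M(U-L')\le\hat\alpha(s)\le M(L\cap D).\tag{1}$$

Splitting off one point at a time shows that $M(A)$ lies between the least and greatest values of $\alpha$ on $A$. So there are points $u\in U$ and $t\in D$ with

$$\alpha(u)\le\hat\alpha(s)\le\alpha(t).\tag{2}$$

Subtracting $\theta(u)\ge\theta(s)\ge\theta(t)$ gives

$$\alpha(u)-\theta(u)\le\hat\alpha(s)-\theta(s)\le\alpha(t)-\theta(t).$$

Thus every value of $\hat\alpha-\theta$ lies between two values of $\alpha-\theta$. ∎

The simplest earlier proof that we know in this generality is the original one. It is already short, and we retain its device of fixing one layer in the max-min formula and bounding $M$ by values of $\alpha$. There, however, the layers are level sets of $\theta$. The error is carried through a chain of nested maxima, over layers and over their points, and a second chain is needed for the opposite sign. Here the level sets and both nested chains disappear. The points $u$ and $t$ are found without reference to $\theta$, they serve for every isotone function, and the one step that involves $\theta$ handles both signs.

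For weighted means the theorem is a classical property of least squares isotonic regression; see Barlow, Bartholomew, Bremner and Brunk (1972). In that case there is another quick argument: the map $\alpha\mapsto\hat\alpha$ preserves order and fixes isotone functions, and so preserves the bounds $\theta-\varepsilon\le\alpha\le\theta+\varepsilon$. This does not apply as it stands to a general $M$, because $\alpha$ does not determine $\hat\alpha$. For instance, if $S=\{s_1,s_2\}$ with $s_1\ll s_2$, $\alpha(s_1)=1$ and $\alpha(s_2)=0$, then $\hat\alpha$ is the constant $M(S)$, which may be any number in $[0,1]$.

The choice of layers in (1) is not new. Westling, van der Laan and Carone (2020, proof of Lemma 3) make it for arithmetic means on a grid, in order to bound $\hat\alpha-\alpha$. Also, (2) says that $\hat\alpha$ lies between the isotone envelopes

$$g(s)=\min_{u:\,s\ll u}\alpha(u),\qquad h(s)=\max_{t:\,t\ll s}\alpha(t),$$

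which are familiar in uniform approximation (Ubhaya (1974)) and in estimation (Daouia and Park (2013)).

Nothing weaker than (2) would have sufficed. *A real function $\beta$ on $S$ satisfies $\max|\beta-\theta|\le\max|\alpha-\theta|$ for all isotone $\theta$ if and only if $g\le\beta\le h$.* Sufficiency is the subtraction above. For necessity, note that $g\le\alpha\le h$ and let $d=\max(h-g)$. With $\theta=h-d$ we have $0\le\alpha-\theta\le d$, so $\beta-\theta\le d$, that is, $\beta\le h$. With $\theta=g+d$ we have $0\le\theta-\alpha\le d$, so $\theta-\beta\le d$, that is, $\beta\ge g$.

Two examples show what is gained by keeping $\theta$ out of (1) and (2).

**EXAMPLE 1.** Write $[a,b]=\{x: a\ll x\ll b\}$ and define

$$\tilde\alpha(s)=\max_{a:\,a\ll s}\ \min_{b:\,s\ll b}M([a,b]).$$

When $M$ is a sample mean, this is the block estimator studied by Fokianos, Leucht and Neumann (2020) and by Deng and Zhang (2020). Level sets of $\theta$ cannot in general be substituted in this formula, but $a=s$ and $b=s$ are always admissible. They give

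$$M([s,b])\le\tilde\alpha(s)\le M([a,s])$$

for some $a\ll s\ll b$. Since $[s,b]\subset U$ and $[a,s]\subset D$, the rest of the proof is unchanged. Theorem 1 therefore holds with $\tilde\alpha$ in place of $\hat\alpha$, for every Cauchy mean value function $M$.

**EXAMPLE 2.** Suppose that at each $s\in S$ we observe the first $n$ terms of a sequence of independent Bernoulli trials with success probability $p(s)$. Let $M(A)$ be the proportion of successes among the trials at points of $A$. It has the Cauchy mean value property, since a pooled proportion is a weighted average of the proportions pooled. The left half of (2) gives a short proof of the second theorem of Robertson and Wright (1974), replacing their construction of an auxiliary upper layer.

**THEOREM 2.** *In the setting of Example 2, let $p$ be isotone with $0<p(s)<1$ for all $s$. Put $\phi(n)=(n/\log\log n)^{1/2}$ and $c(s)=[2p(s)(1-p(s))]^{1/2}$. Then, with probability one,*

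$$\limsup_{n\to\infty}\ \phi(n)\max_{s\in S}|\hat\alpha(s)-p(s)|=\max_{s\in S}c(s).$$

**PROOF.** The classical law of the iterated logarithm for Bernoulli trials states that, for each $s$ and either choice of sign,

$$\limsup_{n\to\infty}\ \pm\,\phi(n)\,(\alpha(s)-p(s))=c(s)\quad\text{almost surely}.\tag{3}$$

As $S$ is finite, (3) and Theorem 1 give the inequality $\le$.

For the reverse inequality, take $s$ maximal with respect to $\ll$ among the points where $c$ is largest. If $s\ll u$ and $u\ne s$, then $c(u)\ne c(s)$, and hence $p(u)>p(s)$. By the strong law of large numbers, almost surely $\alpha(u)>\alpha(s)$ for all such $u$ once $n$ is large. For these $n$, (2) gives $\hat\alpha(s)\ge\alpha(s)$. Now apply (3) with the plus sign. ∎
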